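# Norm convergence of the Landweber iteration for split feasibility: a counterexample with the exponential cone and a theorem for finite-dimensional semialgebraic sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Landweber iteration for a consistent split feasibility problem $Lx\in Q$ in Hilbert spaces, where the closed convex set $Q$ is finite-dimensional. For every bounded linear operator $L$ with nonclosed range, we construct an isometric copy $Q$ of the three-dimensional exponential cone for which the iteration fails to converge in norm from an open dense set of starting points. A compact piece of the cone has the same property. This disproves a strong convergence statement of Petrot, Suwannaprapa and Dadashi for semi-compact mappings. The example is optimal in two respects: if $Q$ is finite-dimensional and semialgebraic, or has dimension at most two, then the iteration converges in norm for every $L$ for which the problem is consistent. Applications to alternating projections are given.

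**MSC:** 47J25; 47H09; 14P10; 90C25

**Keywords:** Split feasibility problem; Landweber iteration; Semi-compact mapping; Exponential cone; Semialgebraic set

## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and $L:H_1\to H_2$ a nonzero bounded linear operator. The split feasibility problem [1] asks for a point of a closed convex set $C\subset H_1$ whose image lies in a closed convex set $Q\subset H_2$. We take $C=H_1$, so the task is to find

$$p\in\mathcal F:=L^{-1}(Q),\qquad\text{where }\mathcal F\neq\emptyset. \tag{1.1}$$

The basic method is the Landweber iteration [2], which is the unconstrained case of Byrne's CQ algorithm [3]:

$$x_{n+1}=x_n+\lambda_nL^*(P_Q-I)Lx_n,\qquad 0<a\le\lambda_n\le b<\frac{2}{\|L\|^2}. \tag{1.2}$$

It always converges weakly to a point of $\mathcal F$.

Norm convergence is classical when $Q$ is a point. It is also known under symmetry assumptions [4] and under regularity assumptions on $L$ and $Q$; see Cegielski, Reich and Zalas [5]. On the other hand, Genel and Lindenstrauss [6], Baillon [7], Güler [8] and Hundal [9] showed that norm convergence can fail for averaged iterations, gradient flows, proximal sequences and alternating projections, respectively. A recent simpler construction is due to Bauschke and Tung [10]. Hundal's example is the closest to our setting, since it is an instance of (1.2) with $L$ the inclusion of a hyperplane. In all these examples the nonlinear object is built for the purpose and involves infinitely many independent directions.

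Petrot, Suwannaprapa and Dadashi [11] introduced a parallel algorithm that extends (1.2) to finitely many nonexpansive mappings $T_j$ on $H_2$, together with monotone inclusions in $H_1$. Their Theorem 3.6 and Corollaries 3.7 and 3.11 assert norm convergence when one $T_j$ is semi-compact. The projection onto a finite-dimensional closed convex set is semi-compact. This raises the question whether (1.2) converges in norm for all such sets.

We show that the answer depends on the shape of $Q$. Let

$$K=\operatorname{cl}\{(\alpha,\beta,\zeta)\in\mathbb R^3:\alpha>0,\ \zeta\ge\alpha e^{-\beta/\alpha}\}$$

be the exponential cone of conic optimization, up to the order and signs of its coordinates. We prove two results.

* If the range of $L$ is not closed, there is an isometric copy $Q$ of $K$ for which (1.1) is consistent and (1.2) fails to converge in norm from an open dense set of starting points (Theorem 3.3).
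* If $Q$ is finite-dimensional and semialgebraic, or if $\dim Q\le2$, then (1.2) converges in norm whenever (1.1) is consistent (Theorem 4.6).

The second result covers polytopes, ice-cream cones and cones of positive semidefinite matrices. It needs no symmetry, constraint qualification or closed range. It does not follow from the Łojasiewicz theory of semialgebraic problems [12]: the operator $L$ is arbitrary, and convergence can be arbitrarily slow even for $Q=\{0\}$. To our knowledge, both results are new. The exponential cone is already known to be exceptional for error bounds [13].

Several ideas come from earlier work. Following a weakly null curve on the unit sphere in small steps is the mechanism of [6–10]. Estimating cross terms by monotonicity of the residual is standard for Landweber's method [14]. We also use the rectifiability of self-contracted curves [15, 16], the slack-matrix view of convex sets [17], and a halving argument familiar from Ramsey theory for real sequences [18].

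Section 2 collects the tools. Section 3 contains the counterexample and Sect. 4 the convergence theorem. Applications follow in Sect. 5.

## 2 Preliminaries

Put $f(x)=\frac12\operatorname{dist}(Lx,Q)^2$. This function is convex, its gradient $\nabla f=L^*(I-P_Q)L$ is $\|L\|^2$-Lipschitz, and the maps $I-\lambda_n\nabla f$ are nonexpansive [19]. For a sequence generated by (1.2), write

$$q_n=P_QLx_n,\qquad r_n=Lx_n-q_n,\qquad \phi_n(q)=\lambda_n\langle r_n,q_n-q\rangle .$$

Each $\phi_n$ is affine and nonnegative on $Q$.

**Lemma 2.1** *Let $p\in\mathcal F$. Then:*

(a) *$f(x_n)-f(x_{n+1})\ge(1/b-\|L\|^2/2)\|x_{n+1}-x_n\|^2$. In particular, $\|r_n\|$ is nonincreasing.*

(b) *$\|x_n-p\|$ is nonincreasing, the series $\sum\|r_n\|^2$ and $\sum\phi_n(Lp)$ converge, and $\{x_n\}$ converges weakly to a point of $\mathcal F$.*

(c) *For $l\ge n$,*
$$\big|\,\|x_n-x_l\|^2-\|x_{n+1}-x_l\|^2-2\phi_n(q_l)\big|\le4b\|r_n\|^2 .$$

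*Proof* Part (a) is the descent lemma. For any $x$,

$$\|x_n-x\|^2-\|x_{n+1}-x\|^2=2\phi_n(Lx)+\big(2\lambda_n\|r_n\|^2-\lambda_n^2\|L^*r_n\|^2\big),$$

and the bracket lies between $a(2-b\|L\|^2)\|r_n\|^2$ and $2b\|r_n\|^2$. Taking $x=p$ gives the monotonicity and summability in (b). Weak convergence follows from Opial's lemma, since $f(x_n)\to0$ and $f$ is weakly lower semicontinuous. Taking $x=x_l$ gives (c), because $|\phi_n(Lx_l)-\phi_n(q_l)|\le b\|r_n\|\|r_l\|\le b\|r_n\|^2$. $\square$

A finite sequence $\xi_0,\dots,\xi_m$ is *self-contracted* if $\|\xi_j-\xi_l\|\le\|\xi_i-\xi_l\|$ whenever $i\le j\le l$. The next lemma is the length bound of [16], applied to piecewise constant curves.

**Lemma 2.2** ([16]) *For each $d$ there is a constant $c_d$ such that every self-contracted sequence in $\mathbb R^d$ satisfies*
$$\sum_i\|\xi_{i+1}-\xi_i\|\le c_d\operatorname{diam}\{\xi_0,\dots,\xi_m\}.$$

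A subset of a finite-dimensional real vector space is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

**Lemma 2.3** (Tarski–Seidenberg; see [20]) *A set defined from semialgebraic sets by finitely many Boolean operations and quantifiers over real variables is semialgebraic.*

Finally, a mapping $T$ is *semi-compact* if every bounded sequence with $\|z_n-Tz_n\|\to0$ has a norm convergent subsequence.

## 3 Failure of strong convergence for the exponential cone

We begin with a criterion for divergence that involves only the sublevel sets of $f$.

**Lemma 3.1** *Suppose that $\mathcal F=\ker L$. Let $y_k\in(\ker L)^\perp$ satisfy $\|y_k\|\to1$ and $Ly_k\to0$. Assume that there are $\varepsilon_k\ge0$ with $\sum\varepsilon_k<\infty$ such that*

$$\|x\|\le1,\quad f(x)\le f(y_k)\quad\Longrightarrow\quad\langle x,y_k-y_{k+1}\rangle\le\varepsilon_k. \tag{3.1}$$

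*Then, for each step sequence in (1.2), the starting points for which $\{x_n\}$ does not converge in norm form an open dense subset of $H_1$.*

*Proof* The iteration commutes with translations by $\ker L$ and leaves $(\ker L)^\perp$ invariant. We may therefore work in $(\ker L)^\perp$. There $x_n\rightharpoonup0$ and $y_k\rightharpoonup0$. The number $\lim\|x_n\|$ is a 1-Lipschitz function of $x_1$, so the set in question is open.

Fix $0<\delta\le\min\{1/2,\,1-b\|L\|^2/2\}$. Since $0\in Q$, we have $\langle\nabla f(x_n),x_n\rangle\ge\|r_n\|^2$. If $f(x_n)\ge f(y)$, then also $\langle\nabla f(x_n),x_n-y\rangle\ge0$, and hence

$$2\langle\nabla f(x_n),x_n-\delta y\rangle\ge2(1-\delta)\|r_n\|^2\ge\lambda_n\|\nabla f(x_n)\|^2 .$$

Thus

$$f(x_n)\ge f(y)\quad\Longrightarrow\quad\|x_{n+1}-\delta y\|\le\|x_n-\delta y\|. \tag{3.2}$$

To prove density, let $\{\bar x_n\}$ be an orbit with $\bar x_n\to0$, and choose $m$ with $\|\bar x_m\|\le\delta/8$. Consider the orbit of $x_1=\bar x_1+\delta y_k$. Since $\|\nabla f(x+\delta y_k)-\nabla f(x)\|\le\delta\|L\|\|Ly_k\|$ for all $x$, we have $x_m-\bar x_m-\delta y_k\to0$ as $k\to\infty$. For large $k$ it follows that $\|x_m-\delta y_k\|\le\delta/4$, and that $\|x_n\|\le1$ for all $n\ge m$.

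Define a path of pairs $(n,l)$ starting at $(m,k)$. Increase $n$ by one if $f(x_n)\ge f(y_l)$, and increase $l$ by one otherwise. Consider

$$\|x_n-\delta y_l\|^2-\delta^2\|y_l\|^2=\|x_n\|^2-2\delta\langle x_n,y_l\rangle .$$

By (3.2), this quantity does not increase at a move of the first kind. By (3.1), it increases by at most $2\delta\varepsilon_l$ at a move of the second kind. Along the path it is therefore at most

$$\frac{\delta^2}{16}-\delta^2\|y_k\|^2+2\delta\sum_{l\ge k}\varepsilon_l\le-\frac{\delta^2}{2},$$

provided $k$ is large. Hence $\langle x_n,y_l\rangle\ge\delta/4$ along the path. Since $y_l\rightharpoonup0$, the index $n$ cannot be eventually constant. Consequently $\inf_n\|x_n\|>0$. As $\delta$ can be arbitrarily small, density follows. $\square$

Next we position $\mathbb R^3$ relative to $L$.

**Lemma 3.2** *Suppose that the range of $L$ is not closed. There are orthonormal vectors $v_j\in(\ker L)^\perp$, orthonormal vectors $w_j\in H_2$, numbers $\tau_j$ with $\tau_1\ge4$ and $\tau_{j+1}\ge2\tau_j$, and a linear map $S:\mathbb R^3\to(\ker L)^\perp$ such that*

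$$Vp=\sum_{j\ge1}(\beta-\tau_j\alpha)Lv_j+\zeta\sum_{j\ge1}2^{-j}w_j+LSp,\qquad p=(\alpha,\beta,\zeta), \tag{3.3}$$

*defines a linear isometry $V:\mathbb R^3\to H_2$. Moreover, $\|Lv_j\|\le e^{-\tau_j}$, and for all $x$, $p$ and $j$,*

$$|\langle x,v_j\rangle-(\beta-\tau_j\alpha)|\le2e^{\tau_j}\|Lx-Vp\|, \tag{3.4}$$

$$2^{-j}|\zeta|\le e^{-j^2}\|x\|+\|Lx-Vp\|. \tag{3.5}$$

*Proof* Let $H(\sigma)$ be the spectral subspace of $(L^*L)^{1/2}$ for the interval $(\sigma/2,\sigma]$. Since the range of $L$ is not closed, $H(\sigma)\ne\{0\}$ for arbitrarily small $\sigma>0$. Disjoint intervals give orthogonal subspaces with orthogonal images under $L$. Using pairwise disjoint intervals, choose:

* unit vectors $v_j\in H(e^{-\tau_j})$, with $\tau_j$ as in the statement;
* unit vectors $w_j\in LH(\sigma_j)$, with $\sigma_j\le e^{-j^2}$;
* three more unit vectors, each in a further subspace $LH(\sigma)$.

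Let $V_0p$ be the sum of the two series in (3.3). Then

$$\|V_0\|^2\le\sum_j(1+\tau_j^2)e^{-2\tau_j}+\tfrac13<1 .$$

Let $V_1$ be a linear isometry of $\mathbb R^3$ onto the span of the three extra vectors, and define $S$ by $LS=V_1(I-V_0^*V_0)^{1/2}$. The ranges of $V_0$ and $V_1$ are orthogonal, so $V=V_0+LS$ is an isometry.

There is $g_j\in LH(e^{-\tau_j})$ with $L^*g_j=v_j$ and $\|g_j\|\le2e^{\tau_j}$. Also $\|L^*w_j\|\le e^{-j^2}$. Taking the inner product of $Lx-Vp$ with $g_j$ and with $w_j$ gives (3.4) and (3.5). $\square$

**Theorem 3.3** *Let $L$ have nonclosed range, and let $\mathbb B$ be the closed unit ball of $\mathbb R^3$. There is a linear isometry $V:\mathbb R^3\to H_2$ such that the following holds both for $Q=V(K)$ and for the compact set $Q=V(K\cap\mathbb B)$.*

*We have $\mathcal F=\ker L$. For each step sequence in (1.2), the starting points from which the iteration converges weakly but not in norm form an open dense subset of $H_1$.*

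*Proof* Take $V$ from Lemma 3.2. If $Lx=Vp$, then (3.4) gives $\beta-\tau_j\alpha\to0$, so $\alpha=\beta=0$, and (3.5) gives $\zeta=0$. Hence $\mathcal F=\ker L$. We now construct the sequence required by Lemma 3.1, for all sufficiently large $k$.

For $\theta\ge\tau_2$, put

$$z(\theta)=\sum_j(\theta-\tau_j)_+v_j,\qquad n(\theta)=\#\{j:\tau_j\le\theta\}.$$

All but at most one of the indices counted by $n(\theta)$ satisfy $\tau_j\le\theta/2$. Hence $\|z(\theta)\|\ge\theta\sqrt{n(\theta)}/3$. Since $\|z'(\theta)\|=\sqrt{n(\theta)}$ almost everywhere, the curve $z/\|z\|$ has speed at most $3/\theta$. Define

$$u_k=\frac{z(k^2)}{\|z(k^2)\|},\qquad p_k=\frac{(1,k^2,e^{-k^2})}{\|z(k^2)\|},\qquad y_k=u_k+Sp_k .$$

Then $\|u_k-u_{k+1}\|\le6/k$.

The function $\|z(\theta)\|/\theta$ increases to infinity, so each coordinate of $p_k$ decreases to zero. Consequently $p_k\in K\cap\mathbb B$ for large $k$, $\|y_k\|\to1$, and

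$$\sum_k\|Sp_k-Sp_{k+1}\|<\infty. \tag{3.6}$$

By (3.3),

$$\|Ly_k-Vp_k\|\le\frac{e^{-k^2}}{\|z(k^2)\|}\Big(1+\sum_{\tau_j>k^2}(\tau_j-k^2)e^{-(\tau_j-k^2)}\Big).$$

The last sum is bounded uniformly in $k$, because the $\tau_j$ are at least 4 apart. Thus $Ly_k\to0$, and for large $k$,

$$\operatorname{dist}(Ly_k,Q)\le e^{-k^2}. \tag{3.7}$$

In view of (3.6), it remains to prove (3.1) with $u_k-u_{k+1}$ in place of $y_k-y_{k+1}$.

Call $k$ exceptional if $|k-\sqrt{\tau_j}|\le1$ for some $j$. Since the $\tau_j$ grow at least geometrically, the trivial bound $6/k$ is summable over the exceptional $k$.

Let $k$ be large and not exceptional. Put $\theta=(k-1)^2$, $J=\{j:\tau_j<\theta\}$ and $v=\sum_{j\in J}v_j$, and note that $2\le|J|\le k^2$. On $[(k-1)^2,(k+1)^2]$ the curve $z$ is a segment with direction $v$. Hence $u_{k-1},u_k,u_{k+1}$ lie in this order on an arc of length $O(1/k)$ of the unit circle of $\operatorname{span}\{z(\theta),v\}$. Let $\nu$ be the unit vector in this plane with $\nu\perp z(\theta)$ and $\kappa:=-\langle\nu,v\rangle>0$. Then $\kappa\le k$ and

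$$u_k-u_{k+1}=\|u_k-u_{k+1}\|\,\nu+O(k^{-2}). \tag{3.8}$$

Suppose that $\|x\|\le1$ and $f(x)\le f(y_k)$. By (3.7), there is $p=(\alpha,\beta,\zeta)\in K$ with $\|Lx-Vp\|\le e^{-k^2}$. By (3.4), the projection of $x$ onto $\operatorname{span}\{v_j:j\in J\}$ is within $2ke^{1-2k}$ of

$$\sum_{j\in J}(\beta-\tau_j\alpha)v_j=\alpha z(\theta)+(\beta-\theta\alpha)v .$$

The inequality $s\le e^s$ shows that $\theta\alpha-\beta\le e^\theta\zeta$ on $K$. Also, (3.5) with $j=k$ gives $\zeta\le2^{k+1}e^{-k^2}$. Therefore

$$\langle x,\nu\rangle\le\kappa(\theta\alpha-\beta)+2ke^{1-2k}\le k(2^{k+1}+2)e^{1-2k}.$$

By (3.8), $\langle x,u_k-u_{k+1}\rangle\le Ck^{-2}$ with $C$ independent of $x$ and $k$. Lemma 3.1 now applies. $\square$

### 3.1 Deduced results on semi-compactness

In algorithm (3.1) of [11], take $M=N=1$, $A_1=B_1=0$ and $T_1=P_Q$. The algorithm becomes (1.2), and its admissible steps $\lambda_n$ are among ours. Theorem 3.3 therefore disproves [11, Theorem 3.6] and the strong convergence assertions of [11, Corollaries 3.7 and 3.11]. The gap is that semi-compactness gives a convergent subsequence of $\{Lx_n\}$, not of $\{x_n\}$. For the iteration without monotone operators, the missing hypothesis can be identified exactly.

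**Corollary 3.4** *Fix $L$ and steps $0<a\le\lambda_n\le b<1/(2\|L\|^2)$. The following are equivalent:*

(i) *For every semi-compact nonexpansive $T:H_2\to H_2$ with a fixed point in the range of $L$, every sequence $x_{n+1}=x_n+\lambda_nL^*(T-I)Lx_n$ converges in norm.*

(ii) *The range of $L$ is closed.*

*Proof* Theorem 3.3 shows that (i) implies (ii).

Assume (ii). By the proofs of [11, Lemmas 3.1 and 3.2], the distance from $x_n$ to each solution is nonincreasing, and $\|TLx_n-Lx_n\|\to0$. Hence a subsequence of $\{Lx_n\}$ converges to a fixed point of $T$. Now $x_n-x_1\in(\ker L)^\perp$, where $L$ is bounded below. So the corresponding subsequence of $\{x_n\}$ converges to a solution, and then the whole sequence does. $\square$

## 4 Strong convergence for semialgebraic sets

In this section $Q$ lies in a subspace $W\subset H_2$ of finite dimension $d$, and $p\in\mathcal F$ is fixed. We show that failure of norm convergence forces a pattern in $Q$ that does not depend on $L$.

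An *$(N,\varepsilon)$-ramp* in $Q$ consists of points $p_0,\dots,p_N\in Q$ and affine functions $\Phi_1,\dots,\Phi_N$, nonnegative on $Q$, such that

$$\Phi_i(p_0)\le\varepsilon,\qquad \big|\Phi_i(p_j)-(j-i+\tfrac12)\big|\le\varepsilon\qquad(1\le i\le j\le N). \tag{4.1}$$

We first replace the orbit by a simpler sequence. For $j\ge0$, let $\Pi_j$ be the spectral projection of $L^*L$ for $[4^{-j},\infty)$. Put $R_j=(L^*L)^{-1}\Pi_jL^*$, where the inverse is taken on the range of $\Pi_j$. Then

$$R_jL=\Pi_j,\qquad \Pi_iR_j=R_i\ \ (i\le j),\qquad\|R_j\|\le2^j,\qquad\|(I-\Pi_j)L^*\|\le2^{-j}.$$

Set

$$X_j=x_{4^j},\qquad \hat q_j=q_{4^j},\qquad Y_j=R_j\hat q_j,\qquad\Phi_{s,t}=\sum_{4^s\le n<4^t}\phi_n .$$

**Lemma 4.1** *There is a summable sequence of positive numbers $e_j$ such that, with $E(s,t)=\sum_{s\le j<t}e_j$, the following hold for $s\le t\le l$:*

(a) $\|Y_{s+1}-Y_s\|^2\le e_s$;

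(b) $\|(X_t-X_s)-(Y_t-Y_s)\|^2\le E(s,t)$;

(c) $\Phi_{s,t}(Lp)\le E(s,t)$ *and* $\big|\,\|X_s-X_l\|^2-\|X_t-X_l\|^2-2\Phi_{s,t}(\hat q_l)\big|\le E(s,t)$.

*Proof* Put $\gamma_j=2^j\|r_{4^j}\|$. By Lemma 2.1 and Cauchy condensation, $\sum\gamma_j^2<\infty$. Moreover,

$$\sum_{4^j\le n<4^{j+1}}\|r_n\|^2\le3\gamma_j^2,\qquad\sum_{4^j\le n<4^{j+1}}\|r_n\|\le3\cdot2^j\gamma_j .$$

Lemma 2.1(a) and the Cauchy–Schwarz inequality give $\|X_{j+1}-X_j\|=O(\gamma_j)$. We have

$$X_j=Y_j+(I-\Pi_j)x_1+h_j,\qquad h_j:=R_jr_{4^j}+(I-\Pi_j)(X_j-x_1),$$

and $\|h_j\|\le\gamma_j+3b\sum_{i<j}2^{i-j}\gamma_i$. Thus $\sum\|h_j\|^2<\infty$.

The vectors $(\Pi_{j+1}-\Pi_j)x_1$ are mutually orthogonal. All three assertions therefore hold, using Lemma 2.1(c) for the last, if $e_j$ is a sufficiently large constant multiple of

$$2^{-j}+\gamma_j^2+\|h_j\|^2+\|h_{j+1}\|^2+\|(\Pi_{j+1}-\Pi_j)x_1\|^2+\Phi_{j,j+1}(Lp).\qquad\square$$

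Write $\Delta(s,t)=\operatorname{diam}\{Y_s,\dots,Y_t\}$. The next lemma finds pieces of a divergent orbit that are almost finite-dimensional.

**Lemma 4.2** *Suppose that $\{Y_j\}$ is not a Cauchy sequence. For every $\varepsilon>0$ there are $s<t$ such that $E(s,t)\le\varepsilon^2\Delta(s,t)^2$ and the points $Y_s,\dots,Y_t$ lie within distance $\varepsilon\Delta(s,t)$ of $R_sW$.*

*Proof* The kernels of $R_j|_W$ decrease, so they are eventually constant. Discard the earlier indices. Let $W'$ be the orthogonal complement of this kernel in $W$, and let $z_j$ be the projection of $\hat q_j$ onto $W'$. Then $Y_j=R_jz_j$, and $|w|_j:=\|R_jw\|$ is a nondecreasing sequence of Euclidean norms on $W'$. For $i\le j$,

$$|z_j-z_i|_i=\|\Pi_i(Y_j-Y_i)\|\le\|Y_j-Y_i\|. \tag{4.2}$$

Call $\Delta(s,t)^2/E(s,t)$ the *gain* of the interval $[s,t]$. By assumption, gains are unbounded. Single steps have gain at most 1. Call $[s,t]$ *$(k,\Lambda)$-stable* if there is a $k$-dimensional subspace $U\subset W'$ on which $|\cdot|_t\le\Lambda|\cdot|_s$.

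Let $k\ge0$ be the largest integer such that, for some $\Lambda$, the gains of $(k,\Lambda)$-stable intervals are unbounded. Then the gains of $(k+1,8)$-stable intervals, if there are any, are bounded by some $G$.

*Step 1: for every $\delta\in(0,1]$, the gains of $(k,1+\delta)$-stable intervals are unbounded.*

Cut a $(k,\Lambda)$-stable interval whenever the norm of some vector of $U$ has grown by a factor greater than $1+\delta$ since the previous cut. Each cut decreases the volume of the unit ball of $U$ by at least this factor. So the number of cuts is bounded in terms of $k,\Lambda,\delta$. The interval is thus a concatenation of boundedly many single steps and $(k,1+\delta)$-stable intervals. The gain of a concatenation is at most the sum of the gains of its pieces, which proves the claim.

*Step 2: the quotient norms double.*

Let $[s,t]$ be $(k,1+\delta)$-stable with subspace $U$, and put $[w]_j=\min_{u\in U}|w-u|_j$. If $[i,j]\subset[s,t]$ is not $(k+1,8)$-stable, then

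$$[w]_j\ge2[w]_i\qquad\text{for all }w\in W'. \tag{4.3}$$

Otherwise there is $w\notin U$ with $|w|_j=[w]_j<2[w]_i$. For every $u\in U$ we would then have

$$|w+u|_j\le|w|_j+2|u|_i\le3|w|_j+2|w+u|_i\le8|w+u|_i .$$

The subspace $U+\mathbb Rw$ would make $[i,j]$ a $(k+1,8)$-stable interval.

*Step 3: the motion outside $R_sW$ is small.*

Define $s=t_0<\dots<t_m=t$ by letting $t_{j+1}$ be the first index after $t_j$ for which $[t_j,t_{j+1}]$ is not $(k+1,8)$-stable, or $t$ if there is no such index up to $t$. Put $\eta_j=\|Y_{t_{j+1}}-Y_{t_j}\|$. Each $[t_j,t_{j+1}-1]$ is a point or is $(k+1,8)$-stable, so

$$\sum_j\eta_j^2\le(G+1)E(s,t).$$

By (4.2) and (4.3),

$$\eta_j':=[z_t-z_{t_j}]_{t_j}\le\sum_{i=j}^{m-1}2^{j-i}\eta_i,$$

and hence $\sum_j(\eta_j')^2\le4\sum_j\eta_j^2$.

Let $u_j$ be the $|\cdot|_{t_j}$-orthogonal projection of $z_t-z_{t_j}$ onto $U$. By (4.2), $|u_j|_s\le\Delta(s,t)$. For $1\le j\le m$, put $D_j=R_{t_j}-R_{t_{j-1}}$. These maps have mutually orthogonal ranges, and $\|D_jw\|^2=|w|_{t_j}^2-|w|_{t_{j-1}}^2$. Since $D_jz_{t_j}=(I-\Pi_{t_{j-1}})(Y_{t_j}-Y_{t_{j-1}})$, we obtain

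$$\|D_jz_t\|\le\eta_{j-1}+\eta_j'+\|D_ju_j\| .$$

If $b_1,\dots,b_k$ is a $|\cdot|_s$-orthonormal basis of $U$, then

$$\sum_j\|D_ju_j\|^2\le\Delta(s,t)^2\sum_{i=1}^k\big(|b_i|_t^2-1\big)\le3k\delta\,\Delta(s,t)^2 .$$

As $Y_t-R_sz_t=\sum_jD_jz_t$, it follows that

$$\operatorname{dist}(Y_t,R_sW)\le3\sqrt{(G+1)E(s,t)}+\sqrt{3k\delta}\,\Delta(s,t).$$

The same bound holds for each $Y_l$ with $s\le l\le t$, because $[s,l]$ is also $(k,1+\delta)$-stable. Choose $\delta$ small, and then use Step 1 to choose an interval with sufficiently large gain. $\square$

**Lemma 4.3** *If $\{x_n\}$ does not converge in norm, then $Q$ contains an $(N,\varepsilon)$-ramp for every $N$ and every $\varepsilon>0$.*

*Proof* If $\{Y_j\}$ were Cauchy, then $\{X_j\}$ would converge by Lemma 4.1(b). Its limit would lie in $\mathcal F$, and $\{x_n\}$ would converge by Lemma 2.1(b). So Lemma 4.2 applies.

Call a finite sequence $\xi_0,\dots,\xi_N$ in a Euclidean space *attainable* if, for each $\varepsilon>0$, there are $\rho>0$ and $t_0\le\dots\le t_N$ such that

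$$E(t_0,t_N)\le\varepsilon\rho^2,\qquad\big|\rho^{-1}\|Y_{t_i}-Y_{t_j}\|-\|\xi_i-\xi_j\|\big|\le\varepsilon\quad\text{for all }i,j.$$

Subsequences, similar copies and limits of attainable sequences are attainable. By Lemma 4.1(b), we may replace $Y$ by $X$ in the definition. Since $\Phi_{s,t}\ge0$ on $Q$, Lemma 4.1(c) shows that attainable sequences are self-contracted.

Take intervals $[s,t]$ from Lemma 4.2 with $\varepsilon\to0$, and consider the points $(Y_l-Y_s)/\Delta(s,t)$ for $s\le l\le t$. They have diameter 1, and consecutive points are at most $\varepsilon$ apart. They lie within $\varepsilon$ of a subspace of dimension at most $d$, which we identify with a subspace of $\mathbb R^d$.

Fix $\eta\in(0,1/4)$. Mark the first point, and then repeatedly mark the next point at distance at least $\eta$ from the last marked one. If this produces at least $m$ steps for infinitely many of the intervals, compactness gives an attainable sequence in $\mathbb R^d$ with $m$ steps of length $\eta$ and diameter at most 1. Lemma 2.2 then forces $m\eta\le c_d$.

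Along a subsequence, therefore, the number of marked points is constant and they converge. The limit is an attainable sequence that starts at $0$ and has steps of length $\eta$, total length at most $c_d$, and diameter at least $1-2\eta$.

Parametrize the polygon through this sequence by $[0,1]$ at constant speed, and let $\eta\to0$. The Arzelà–Ascoli theorem gives a nonconstant Lipschitz curve $\xi:[0,1]\to\mathbb R^d$ all of whose ordered finite samples are attainable. Choose $\theta\in(0,1)$ at which $\xi'(\theta)$ exists and is nonzero. Rescaling the samples $\xi(\theta+ih)$, $0\le i\le N$, and letting $h\downarrow0$, we see that the sequence $0,1,\dots,N$ on the real line is attainable.

With the corresponding $\rho$ and $t_i$, put

$$p_0=Lp,\qquad p_j=\hat q_{t_j},\qquad \Phi_i=\rho^{-2}\Phi_{t_{i-1},t_i}\qquad(1\le i,j\le N).$$

Since $\frac12\big((j-i+1)^2-(j-i)^2\big)=j-i+\frac12$, Lemma 4.1(c) gives (4.1) with arbitrarily small error. $\square$

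To exclude ramps from semialgebraic sets, we need a basis adapted to many norms at once.

**Lemma 4.4** *For each $D\ge1$ there is $C_D$ with the following property. Given $m$, let $N$ be sufficiently large in terms of $D$ and $m$, and let $|\cdot|_1\le\dots\le|\cdot|_N$ be norms on $\mathbb R^D$. Then there are a set $J$ of $m$ indices and a basis $b_1,\dots,b_D$ such that every $z=\sum_kz^kb_k$ satisfies*

$$|z^kb_k|_i\le C_D|z|_j\qquad(1\le k\le D;\ \ i,j\in J,\ i<j). \tag{4.4}$$

*Proof* We first observe that, given $2^m$ real numbers $\alpha_j$, one can select $m$ indices and a number $\alpha$ in the convex hull of the $\alpha_j$ such that

$$|\alpha_i-\alpha|\le2|\alpha_i-\alpha_j|\quad\text{for all distinct selected }i,j. \tag{4.5}$$

This is clear if $m=1$ or if all the numbers are equal. Otherwise, bisect their convex hull, apply induction to $2^{m-1}$ numbers lying in one closed half, and add the endpoint outside that half.

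We now use induction on $D$, with $C_1=1$. Let $\ell$ be a nonzero linear functional. After discarding indices, we may assume that $\ker\ell$ has a basis $b_1,\dots,b_{D-1}$ satisfying (4.4) on $\ker\ell$, with constant $C=C_{D-1}$, for all $i<j$.

Let $c_j$ minimize $|\cdot|_j$ on $\{\ell=1\}$, and put $\mu_j=|c_j|_j$. The numbers $\mu_j$ are nondecreasing, and $|\ell(z)|\mu_j\le|z|_j$. Fix $c_*$ with $\ell(c_*)=1$ and write $c_j=c_*+\sum_{k<D}\alpha_j^kb_k$. Apply (4.5) to each coordinate in turn, obtaining numbers $\alpha^k$, and renumber the remaining indices consecutively. If $N$ is large enough, as many indices remain as we need.

Set $b_D=c_*+\sum_{k<D}\alpha^kb_k$. Then

$$|b_D-c_j|_{j-1}\le2\sum_{k<D}\big|(\alpha_{j+1}^k-\alpha_j^k)b_k\big|_{j-1}\le2DC|c_{j+1}-c_j|_j\le4DC\mu_{j+1}.$$

Hence $|\ell(z)b_D|_{j-1}\le(4DC+1)|z|_{j+1}$. Applying the induction hypothesis to $z-\ell(z)b_D$ gives $|z^kb_k|_{j-2}\le C(4DC+2)|z|_{j+1}$ for $k<D$. Keeping every third index completes the proof. $\square$

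**Lemma 4.5** *If $Q$ is semialgebraic, or if $\dim Q\le2$, then there are $N$ and $\varepsilon>0$ such that $Q$ contains no $(N,\varepsilon)$-ramp.*

*Proof* Suppose first that $\dim Q\le2$ and that $(4,\varepsilon)$-ramps exist with $\varepsilon\to0$. The values of $1,\Phi_1,\Phi_2,\Phi_3$ at $(p_0,p_3,p_4)$ tend to

$$(1,1,1),\qquad(0,\tfrac52,\tfrac72),\qquad(0,\tfrac32,\tfrac52),\qquad(0,\tfrac12,\tfrac32).$$

The first three vectors are independent, and the affine functions on $Q$ form a space of dimension at most three. Hence $\Phi_3$ is a combination of $1,\Phi_1,\Phi_2$ on $Q$, with coefficients tending to $0,-1,2$. This gives $\Phi_3(p_2)\to-\frac12$, contrary to nonnegativity.

Now let $Q$ be semialgebraic. Put $D=d+1$ and identify $W$ with $\mathbb R^d\times\{1\}\subset\mathbb R^D$, so that affine functions become linear.

*Step 1: an algebraic equation of bounded degree.*

Given a basis of $\mathbb R^D$, with coordinates $z^k$, and a linear function $\Phi$ that is nonnegative on $Q$, define

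$$F(\omega)=\inf_{z\in Q}\Big(\Phi(z)+\sum_{k=1}^D\omega_k|z^k|\Big),\qquad\omega\in(0,\infty)^D. \tag{4.6}$$

By Lemma 2.3, the relation $s=F(\omega)$ is described by the signs of finitely many polynomials in the basis, $\Phi$, $\omega$ and $s$. Fix the basis and $\Phi$, and multiply those polynomials that do not vanish identically in $(\omega,s)$. The product vanishes on the graph of $F$, since otherwise that graph would contain an open set. Thus

$$\sum_\alpha G_\alpha(F(\omega))\,\omega^\alpha=0\qquad\text{for all }\omega\in(0,\infty)^D, \tag{4.7}$$

where $\sum_\alpha G_\alpha(s)\omega^\alpha$ is a nonzero polynomial of degree at most $\kappa$, and $\kappa\ge1$ depends only on $Q$.

Retain only the nonzero $G_\alpha$. There are at most $A=(\kappa+1)^D$ of them, and they have at most $A\kappa$ complex roots altogether. Put $m=5A\kappa+2$, take $N$ from Lemma 4.4, and set

$$\Gamma=A(N+1)^\kappa,\qquad T=\Gamma^{A^2},\qquad\varepsilon=\frac{1}{2(1+3DC_DT^A)}.$$

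Suppose that $Q$ contains an $(N,\varepsilon)$-ramp.

*Step 2: the ramp confines $F$ on large boxes.*

Put $\psi_i=\Phi_i-\Phi_1+i-1$, extended linearly to $\mathbb R^D$. Then $\Phi_1+\psi_i\ge i-1$ on $Q$, and $|\psi_i(p_j)|\le2\varepsilon$ for $i\le j$. Define nondecreasing norms

$$|z|_j=\max_{i\le j}|\psi_i(z)|+c\|z\|,$$

with $c>0$ so small that $|p_j|_j\le3\varepsilon$ for $1\le j\le N$. Take $J$ and the basis from Lemma 4.4, and use this basis and $\Phi=\Phi_1$ in (4.6).

Let $i<j$ be consecutive elements of $J$, and suppose that

$$|b_k|_i\le\omega_k\le T^A|b_k|_i\qquad(1\le k\le D). \tag{4.8}$$

Then $\sum_k\omega_k|z^k|\ge|z|_i\ge\psi_i(z)$, so $F(\omega)\ge i-1$. Testing (4.6) with $z=p_j$ and using (4.4), we get

$$F(\omega)\le j-\tfrac12+\varepsilon+3DC_DT^A\varepsilon=j .$$

*Step 3: each box yields a root.*

The points $\omega_k=|b_k|_i\,t^{(\kappa+1)^{k-1}}$, $1\le t\le T$, satisfy (4.8). Along this curve, the monomials in (4.7) are constant multiples of distinct integer powers of $t$.

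Put $\|G_\alpha\|=\max_{[0,N]}|G_\alpha|$. Two given numbers $\|G_\alpha\|\omega^\alpha$ are within a factor $\Gamma$ of each other only when $\log t$ lies in an interval of length at most $2\log\Gamma$. Since $\log T>A(A-1)\log\Gamma$, there is a $t$ at which one of these numbers is at least $\Gamma$ times each of the others. For that $\alpha$ and $s=F(\omega)\in[i-1,j]$, equation (4.7) gives

$$|G_\alpha(s)|\le\frac{A-1}{\Gamma}\|G_\alpha\|<(N+1)^{-\kappa}\|G_\alpha\| .$$

If every root of $G_\alpha$ were at distance at least 1 from $s$, factoring $G_\alpha$ would give $\|G_\alpha\|\le(N+1)^\kappa|G_\alpha(s)|$. Hence $[i-2,j+1]$ contains the real part of one of the at most $A\kappa$ roots.

There are $m-1$ such intervals, and a real number belongs to at most five of them. Thus $m-1\le5A\kappa$, a contradiction. $\square$

**Theorem 4.6** *Let $L:H_1\to H_2$ be a nonzero bounded linear operator, and let $Q\subset H_2$ be a finite-dimensional closed convex set with $L^{-1}(Q)\ne\emptyset$. If $Q$ is semialgebraic, or if $\dim Q\le2$, then every sequence generated by (1.2) converges in norm to a point of $L^{-1}(Q)$.*

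*Proof* Lemmas 4.3 and 4.5 give norm convergence. The limit is a solution by Lemma 2.1(b). $\square$

## 5 Applications

### 5.1 Alternating projections

Von Neumann's theorem gives norm convergence of alternating projections onto two closed subspaces. We now add a finite-dimensional convex set to one of them.

**Corollary 5.1** *Let $M$ and $Z$ be closed subspaces of a real Hilbert space. For a closed convex set $Q\subset Z^\perp$ with $M\cap(Z+Q)\neq\emptyset$, consider*

$$x_1\in M,\qquad x_{n+1}=P_MP_{Z+Q}x_n .$$

(a) *If $Q$ is finite-dimensional and semialgebraic, or if $\dim Q\le2$, then $\{x_n\}$ converges in norm to a point of $M\cap(Z+Q)$.*

(b) *If $M+Z$ is not closed, there is a linearly isometric copy $Q\subset Z^\perp$ of $K$ for which norm convergence fails for an open dense set of $x_1\in M$.*

*Proof* Let $L:M\to Z^\perp$ be the restriction of $P_{Z^\perp}$. The case $L=0$ is trivial. Since $P_{Z+Q}=P_Z+P_QP_{Z^\perp}$, the iteration is (1.2) with $\lambda_n=1$. Moreover, $M+Z=LM\oplus Z$, so $L$ has closed range exactly when $M+Z$ is closed. Apply Theorems 4.6 and 3.3. $\square$

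### 5.2 Linear equations with finite-dimensional side constraints

**Corollary 5.2** *Let $L_0:H_1\to H_2$ and $L_1:H_1\to\mathbb R^d$ be bounded linear operators, not both zero. Let $h\in H_2$, and let $Q_0\subset\mathbb R^d$ be closed, convex and semialgebraic. Suppose that the system $L_0x=h$, $L_1x\in Q_0$ has a solution. Then gradient descent on*

$$\tfrac12\|L_0x-h\|^2+\tfrac12\operatorname{dist}(L_1x,Q_0)^2,$$

*with steps $0<a\le\lambda_n\le b<2/\|L_0^*L_0+L_1^*L_1\|$, converges in norm to a solution from every starting point.*

*Proof* Apply Theorem 4.6 to $L=(L_0,L_1)$ and $Q=\{h\}\times Q_0$. $\square$

## 6 Conclusions

Compactness in $H_2$ does not ensure norm convergence of the Landweber iteration. For every operator with nonclosed range, a compact piece of a suitably placed exponential cone produces divergence from an open dense set of starting points. For consistent problems, no counterexample exists in smaller dimension, and no semialgebraic counterexample exists in any finite dimension.

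The positive theorem concerns one target set and no additional projection in $H_1$. Its proof shows that excluding $(N,\varepsilon)$-ramps for a single pair $(N,\varepsilon)$ is sufficient for norm convergence. We do not claim that this condition is necessary.
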